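\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Varying the last outcome in online Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the identity of Zhdanov and Vovk between the weighted square loss of online Ridge Regression and the regularized loss of the best linear expert. We observe that its two sides have the same derivative in the last outcome. We may therefore assume that the last prediction was exact, and then the last example drops out of both sides. The proof uses only the normal equations and the chain rule, and places no restrictions on the data. We also carry it out in an arbitrary reproducing kernel Hilbert space.
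\end{abstract}

\section{Introduction}\label{sec:introduction}
In online regression examples arrive one at a time, and the learner has to guess the outcome of each example from its input before the outcome is shown. The learner is judged against the expert that turns out to be the best in hindsight, and the guarantees must hold on every data sequence \citep{CesaBianchi2006}.

For Ridge Regression this comparison can be made exactly. The main theorem of \citet{Zhdanov2009}, restated below as Theorem~\ref{thm:main}, says that a weighted sum of the learner's squared errors equals the least regularized loss of a linear expert. Our contribution is a simpler proof. We differentiate with respect to the last outcome and find that the difference of the two sides does not depend on it. So we are free to make this outcome equal to the learner's prediction, and this reduces the identity to the one for the previous step. The value of the minimum never has to be computed.

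The original proof goes through a guarantee on the logarithmic loss of Bayesian Ridge Regression. It needs a formula for the loss of a Bayesian mixture, the predictive distribution of the Gaussian linear model, a multivariate Gaussian integral, and a determinant identity. Here the logarithmic guarantee becomes a corollary. Our argument also applies directly to kernels, for which \citet{Zhdanov2013} give a proof by computing the likelihood of a Gaussian process in several ways.

Algebraic proofs are known too. The identity is implicit in the proof of Theorem~4.6 of \citet{Azoury2001}. Its one-step form is the minimum cost recursion of recursive least squares \citep{Haykin2002,Sayed2008} and, without regularization, the update of the residual sum of squares \citep{Plackett1950,Brown1975}; for a recent computation of this step see \citet[Appendix~C.1]{Dogariu2025}. The shortest proofs known to us are of this kind, and Remark~\ref{rem:comparison} compares ours with them.

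Each of our ingredients is classical. Equation~\eqref{eq:residual} below is the conversion between a priori and a posteriori errors in adaptive filtering \citep{Sayed2008}. That a minimum may be differentiated with the minimizer held fixed is the envelope principle \citep[see][]{Milgrom2002}, which in our case is just the chain rule. That an outcome equal to its prediction leaves the fit unchanged is the idea behind the missing value method of \citet{Yates1933} and the leave-one-out lemma of \citet{Craven1979}. We have not seen these facts combined to prove the identity, and we claim only the combination. All three are verified where they are used.

Section~\ref{sec:protocol} states the identity and deduces the logarithmic guarantee from it. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:kernel} treats kernels.

\section{The protocol and the loss identity}\label{sec:protocol}
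Vectors are columns, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

\begin{protocol}[Online regression]
At each step $t=1,2,\dots$ the learner receives an input $x_t\in\R^n$, outputs a prediction $\gamma_t\in\R$, and then receives the outcome $y_t\in\R$.
\end{protocol}

\begin{algo}[Ridge Regression with parameter $a>0$]\label{alg:RR}
At step $t$ output $\gamma_t=b_{t-1}'A_{t-1}^{-1}x_t$, where
\[
A_t=aI+\sum_{s=1}^t x_sx_s',\qquad b_t=\sum_{s=1}^t y_sx_s .
\]
\end{algo}

\noindent
The matrices $A_t$ are symmetric and positive definite. We write $q_t=x_t'A_{t-1}^{-1}x_t\ge0$.

\begin{theorem}[\citealp{Zhdanov2009}, Theorem~1]\label{thm:main}
For every $a>0$, every $T\ge0$, and all inputs and outcomes, the predictions of Algorithm~\ref{alg:RR} satisfy
\begin{equation}\label{eq:main}
\sum_{t=1}^T\frac{(y_t-\gamma_t)^2}{1+x_t'A_{t-1}^{-1}x_t}
=\min_{\theta\in\R^n}\left(\sum_{t=1}^T(y_t-\theta'x_t)^2+a\|\theta\|^2\right).
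\end{equation}
\end{theorem}

The result from which Zhdanov and Vovk derive~\eqref{eq:main} follows from it in turn. Fix $\sigma>0$. At step $t$ Bayesian Ridge Regression predicts the density of $N(\gamma_t,\sigma^2(1+q_t))$, and the expert $\theta$ predicts the density of $N(\theta'x_t,\sigma^2)$. A density $p$ incurs the loss $-\ln p(y_t)$. Let $L_T$ and $L_T(\theta)$ be the respective total losses over $T$ steps.

\begin{corollary}[\citealp{Zhdanov2009}, Theorem~2]\label{cor:log}
For all inputs and outcomes,
\[
L_T=\min_{\theta\in\R^n}\left(L_T(\theta)+\frac{a}{2\sigma^2}\|\theta\|^2\right)+\frac12\ln\det(A_T/a).
\]
\end{corollary}
\begin{proof}
Divide~\eqref{eq:main} by $2\sigma^2$ and add $\frac T2\ln(2\pi\sigma^2)$ to both sides. The right-hand side becomes the minimum above, and the left-hand side becomes $L_T-\frac12\sum_{t=1}^T\ln(1+q_t)$. The matrix $A_{t-1}^{-1}x_tx_t'$ has rank at most one and trace $q_t$, so
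$1+q_t=\det(I+A_{t-1}^{-1}x_tx_t')=\det A_t/\det A_{t-1}$.
The sum of logarithms thus telescopes to $\ln\det(A_T/a)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The function minimized in~\eqref{eq:main} is convex with gradient $2(A_T\theta-b_T)$, so its minimum is attained at $\theta_T=A_T^{-1}b_T$. We use induction on $T$. For $T=0$ both sides are zero. Let $T\ge1$, and regard $y_T$ as a real variable, keeping all the other data fixed.

Put $r=y_T-\theta_T'x_T$. The equation $A_T\theta_T=b_T$ reads $A_{T-1}\theta_T=b_{T-1}+rx_T$. Multiplying it by $x_T'A_{T-1}^{-1}$ gives $y_T-r=\gamma_T+q_Tr$, that is,
\begin{equation}\label{eq:residual}
r=\frac{y_T-\gamma_T}{1+q_T}.
\end{equation}

Both sides of~\eqref{eq:main} have derivative $2r$ in $y_T$. On the left this is~\eqref{eq:residual}, since $y_T$ enters only the last numerator. On the right it is the chain rule: the explicit occurrence of $y_T$ contributes $2(y_T-\theta_T'x_T)=2r$, and the minimizer $\theta_T$, an affine function of $y_T$, contributes nothing because the gradient vanishes there.

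It is therefore enough to check~\eqref{eq:main} for $y_T=\gamma_T$. Then the left-hand side is the same as at step $T-1$. So is the right-hand side, because the new term $(\gamma_T-\theta'x_T)^2$ is nonnegative and vanishes at the old minimizer $\theta_{T-1}$. The two sides are equal by the inductive hypothesis. \qed

\begin{remark}\label{rem:comparison}
Write $M_T$ for the minimum in~\eqref{eq:main} and $e=y_T-\gamma_T$. The short proofs known to us obtain $M_T-M_{T-1}=e^2/(1+q_T)$ in one of three ways.
\begin{enumerate}
\item Derive the closed form $M_T=\sum_{t=1}^Ty_t^2-b_T'A_T^{-1}b_T$, substitute $b_T=b_{T-1}+y_Tx_T$ and the Sherman--Morrison formula for $A_T^{-1}$, expand, and collect the terms into a square.
\item As in recursive least squares, establish~\eqref{eq:residual}, and separately show that $M_T-M_{T-1}=er$ by substituting the updates of $\theta_T$ and $b_T$ into the closed form.
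\item As in the folklore argument, complete the square around $\theta_{T-1}$ to get
\[
M_T-M_{T-1}=\min_{u\in\R^n}\left(u'A_{T-1}u+(e-u'x_T)^2\right).
\]
Then solve this second problem, either by finding its minimizer and substituting it back, or by the Cauchy--Schwarz inequality together with its equality case.
\end{enumerate}
Each of them works out the minimum value of a quadratic function of $n$ variables. This is the step that our proof removes, at the cost of one use of the chain rule. Its only matrix calculation is the linear one leading to~\eqref{eq:residual}, and the square $e^2/(1+q_T)$ arises as the antiderivative of $2r$. As the three arguments are already short, the gain over them is in the amount of calculation more than in the number of lines.
\end{remark}

\section{Kernelized Ridge Regression}\label{sec:kernel}
Now let the inputs come from any set $\mathbf X$, and let $\mathcal F$ be a reproducing kernel Hilbert space of real functions on $\mathbf X$ with kernel $\mathcal K$. Thus $k_x=\mathcal K(x,\cdot)$ belongs to $\mathcal F$, and $f(x)=\langle f,k_x\rangle_{\mathcal F}$ for all $f\in\mathcal F$. Put
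\[
G_t=aI+\bigl(\mathcal K(x_i,x_j)\bigr)_{i,j=1}^t,\qquad
\mathbf k_t=\bigl(\mathcal K(x_i,x_t)\bigr)_{i=1}^{t-1},\qquad
Y_t=(y_i)_{i=1}^t .
\]
The matrix $G_t$ is symmetric and positive definite. In this section the predictions $\gamma_t$ and the numbers $q_t$ are given by
\[
\gamma_t=Y_{t-1}'G_{t-1}^{-1}\mathbf k_t,\qquad
q_t=\bigl(\mathcal K(x_t,x_t)-\mathbf k_t'G_{t-1}^{-1}\mathbf k_t\bigr)/a,
\]
where products involving the empty matrix $G_0$ are read as zero.

\begin{theorem}[\citealp{Zhdanov2009}, Theorem~3]\label{thm:kernel}
For every $a>0$, every $T\ge0$, and all inputs and outcomes,
\begin{equation}\label{eq:kernel}
\sum_{t=1}^T\frac{(y_t-\gamma_t)^2}{1+q_t}
=\min_{f\in\mathcal F}\left(\sum_{t=1}^T(y_t-f(x_t))^2+a\|f\|_{\mathcal F}^2\right).
\end{equation}
\end{theorem}
\begin{proof}
For $T=0$ both sides are zero, and the minimizer is $f_0=0$. For $T\ge1$ let $c\in\R^T$ solve $G_Tc=Y_T$, and put $f_T=\sum_{t=1}^Tc_tk_{x_t}$. The system says that $y_t-f_T(x_t)=ac_t$ for all $t\le T$. Hence the gradient
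\[
2af-2\sum_{t=1}^T(y_t-f(x_t))k_{x_t}
\]
of the convex functional in~\eqref{eq:kernel} vanishes at $f_T$, and $f_T$ attains the minimum. Note that $\gamma_T=f_{T-1}(x_T)$.

Again let $y_T$ vary, and put $r=y_T-f_T(x_T)=ac_T$. Solving the first $T-1$ equations of the system for $c_1,\dots,c_{T-1}$, we obtain
\[
y_T-r=f_T(x_T)
=\mathbf k_T'G_{T-1}^{-1}(Y_{T-1}-c_T\mathbf k_T)+c_T\mathcal K(x_T,x_T)
=\gamma_T+q_Tr .
\]
As this holds for every $y_T$, we have $1+q_T\ne0$, and~\eqref{eq:residual} follows.

The minimizer $f_T$ is affine in $y_T$, so both sides of~\eqref{eq:kernel} have derivative $2r$ in $y_T$, as in Section~\ref{sec:proof}. At $y_T=\gamma_T$ the new term on the left is zero, while the new term on the right is nonnegative and vanishes at $f_{T-1}$. Both sides then keep their values from step $T-1$, and induction completes the proof.
\end{proof}

\end{document}
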